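\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\Haz}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\su}{\sigma_{\mathrm{uniform}}}

\title{A Tangent-Line Proof of the Spectral Bound\\ for Influence in Independent Cascades}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Lemonnier, Scaman and Vayatis that bounds the influence of a set of nodes, in an Independent Cascade on a finite directed network, through the spectral radius of the symmetrized hazard matrix. We obtain their exact bound, in the sub-critical and super-critical regimes alike, without any correlation inequality. One tangent to the curve $1-e^{-x}$ gives a linear inequality between the infection probabilities, and the theorem follows from it in two lines of computation. Averaging the same inequality yields their bound for uniformly drawn influencers.
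\end{abstract}

\section{Introduction}

A rumor, a product or a disease that starts at a few nodes of a network may die out at once or reach a large part of it. The expected number of nodes reached is the \emph{influence} of the starting set. It is the quantity that Kempe, Kleinberg and Tardos \cite{kkt} maximize under the Independent Cascade model, where edges transmit independently of one another.

On the algorithmic side, the influence is estimated by simulation or bounded by message passing \cite{kn,akl,pk}. Message passing removes a node from the network and uses a correlation inequality to treat its neighbors as independent. The same method compares stochastic and deterministic epidemics \cite{wbs}.

On the theoretical side, Draief, Ganesh and Massouli\'e \cite{dgm} gave a spectral bound that applies below the epidemic threshold. Lemonnier, Scaman and Vayatis \cite[Proposition 1]{lsv} found a sharper one that applies on both sides of it. They later extended it to certain positively correlated random graphs \cite{lsv2}, and it has been used for the control of cascades \cite{skcv}. For independent cascades, the simplest earlier proof we know is the original one. It combines the FKG inequality with a logarithmic estimate to get a nonlinear system of inequalities for the infection probabilities. A weighted Jensen inequality and the Rayleigh quotient reduce this system to an implicit inequality in two unknowns, which is then resolved by Cauchy--Schwarz and a further convexity argument.

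In this paper, we show that the problem can be made linear from the start. Given the cascade in the network with node $i$ removed, the probability that $i$ is infected is exactly $1-e^{-\Lambda}$, where $\Lambda$ is a sum of hazards. We bound this by a tangent line, \emph{the same for all nodes}, taken where the curve reaches the value that the theorem predicts. This one step replaces the FKG inequality, the logarithmic estimate, the weighted Jensen inequality and the analysis in two unknowns.

The ingredients have precedents. Removing a node is the cavity idea of \cite{kn}. Multiplying by the infection probabilities and applying the Rayleigh and Cauchy--Schwarz inequalities is taken from \cite{lsv}. Tangent lines are the usual way to prove Jensen's inequality, and Lee, Tenneti and Eun \cite{lte} linearize the same curve to bound a mean-field differential equation. Our contribution is the choice of the tangent and the proof that results from it. The influence bounds themselves are those of \cite{lsv}, and we do not treat the full correlated class of \cite{lsv2}.

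Sec.~\ref{sec:model} describes the model and Sec.~\ref{sec:bounds} states the bounds. Sec.~\ref{sec:appl} carries the argument over to epidemics and percolation, and Sec.~\ref{sec:star} follows it through a case of equality. Complete proofs are in the Appendix.

\section{Information Cascades Model}\label{sec:model}

\subsection{Influence and infection dynamics}

Consider a directed network $\mathcal{G}=(\mathcal{V},\mathcal{E})$ with $n$ nodes and a set $A$ of $n_0$ initially infected nodes, the \emph{influencers}, with $1\le n_0<n$. Throughout, we write
\[
m=n-n_0,\qquad a=n_0/m .
\]
Each edge $(i,j)$ has a transmission probability $p_{ij}\in[0,1)$, and $p_{ij}=0$ for non-edges. Three dynamics are considered in \cite{lsv}.

\paragraph{Discrete-time cascades.} A node $i$ infected at time $k$ has one chance, with probability $p_{ij}$, to infect $j$ at time $k+1$. All attempts are independent.

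\paragraph{Continuous-time cascades.} At time $s$ after its own infection, node $i$ transmits to $j$ at rate $f_{ij}(s)$, independently over edges, where $\int_0^\infty f_{ij}=-\ln(1-p_{ij})$. The process runs for all time.

\paragraph{Random networks.} Each edge $(i,j)$ is independently \emph{open} with probability $p_{ij}$. The infected nodes are those reached from $A$ by a directed open path, possibly of length zero.

\medskip
The following standard fact \cite{kkt,lsv} lets us work with open paths.

\begin{lemma}\label{lem:equiv}
The final infected set has the same law under the three dynamics.
\end{lemma}

Let $z_i$ be the probability that node $i$ is eventually infected, so that $z_i=1$ for $i\in A$. The influence of $A$ is $\sigma(A)=\sum_i z_i$.

\subsection{The hazard matrix}

\paragraph{Definition.} Following \cite{lsv}, the \emph{hazard matrix} is $\Haz_{ij}=-\ln(1-p_{ij})$, and $\Haz(A)$ is obtained from it by setting the columns indexed by $A$ to zero. With $\rho(\cdot)$ the spectral radius, put
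\[
\rho_c(A)=\rho\Big(\frac{\Haz(A)+\Haz(A)^\top}{2}\Big),\qquad
\rho_c=\rho\Big(\frac{\Haz+\Haz^\top}{2}\Big).
\]
From linear algebra we need the Rayleigh inequality: for a real square matrix $M$ and a real vector $x$,
\begin{equation}\label{eq:ray}
x^\top Mx\le\rho\Big(\frac{M+M^\top}{2}\Big)\,x^\top x .
\end{equation}

\paragraph{Remark.} Assuming $p_{ij}<1$ loses nothing. For a fixed $A$, edges entering $A$ affect neither $\sigma(A)$ nor $\Haz(A)$. In every other case, an edge of probability $1$ makes the relevant radius infinite, and the bounds below reduce to the trivial bound $n$.

\section{Upper bounds for the influence}\label{sec:bounds}

All the bounds come from one linear inequality.

\begin{lemma}\label{lem:lin}
Let $t\ge0$, and let $x\mapsto b+qx$ be the tangent to $x\mapsto1-e^{-x}$ at $t$. Then $q>0$, $b\ge0$, and
\begin{equation}\label{eq:lin}
z_i\le b+q\sum_j\Haz_{ji}\,z_j\qquad\text{for every }i\notin A .
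\end{equation}
\end{lemma}

Its first consequence is the main theorem of \cite{lsv}, which concerns an arbitrary set of influencers.

\begin{proposition}\label{prop:main}
For every set $A$ of $n_0$ nodes, $1\le n_0<n$,
\[
\sigma(A)\le n_0+\gamma_1(n-n_0),
\]
where $\gamma_1$ is the smallest solution in $[0,1]$ of
\begin{equation}\label{eq:g1}
\gamma_1-1+\exp\Big(-\rho_c(A)\gamma_1-\frac{\rho_c(A)\,n_0}{\gamma_1(n-n_0)}\Big)=0 .
\end{equation}
More precisely, $\sum_{i\notin A}z_i^2\le\gamma_1^2\,(n-n_0)$.
\end{proposition}

If $\rho_c(A)>0$, the left side of \eqref{eq:g1} is continuous on $(0,1]$, tends to $-1$ at $0$ and is positive at $1$, so $\gamma_1$ exists and lies in $(0,1)$. If $\rho_c(A)=0$, we read the exponent as $0$, so that $\gamma_1=0$.

\begin{corollary}\label{cor:main}
In the setting of Proposition~\ref{prop:main}:
\begin{itemize}
\item if $\rho_c(A)<1$, then $\displaystyle\sigma(A)\le n_0+\sqrt{\frac{\rho_c(A)}{1-\rho_c(A)}}\sqrt{n_0(n-n_0)}$;
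\item if $\rho_c(A)\ge1$, then $\displaystyle\sigma(A)\le n-(n-n_0)\exp\Big(-\rho_c(A)-\frac{2\rho_c(A)}{\sqrt{4n/n_0-3}-1}\Big)$.
\end{itemize}
\end{corollary}

Because \eqref{eq:lin} is linear, it can be averaged over a random set $A$. This gives the second bound of \cite{lsv} with no further lemma.

\begin{proposition}\label{prop:unif}
Let $\su$ be the average of $\sigma(A)$ over all sets of $n_0$ nodes, $1\le n_0<n$. Then
\[
\su\le n_0+\gamma_2(n-n_0),
\]
where $\gamma_2$ is the unique solution in $[0,1]$ of
\begin{equation}\label{eq:g2}
\gamma_2-1+\exp\Big(-\rho_c\gamma_2-\frac{\rho_c\,n_0}{n-n_0}\Big)=0 .
\end{equation}
\end{proposition}

For $\rho_c>0$, the left side of \eqref{eq:g2} is convex, negative at $0$ and positive at $1$, so there is exactly one solution. For $\rho_c=0$, the solution is $0$.

\begin{corollary}\label{cor:unif}
In the setting of Proposition~\ref{prop:unif}:
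\begin{itemize}
\item if $\rho_c<1$, then $\displaystyle\su\le\frac{n_0}{1-\rho_c}$;
\item if $\rho_c\ge1$, then $\displaystyle\su\le n-(n-n_0)\exp\Big(-\frac{\rho_c}{1-n_0/n}\Big)$.
\end{itemize}
\end{corollary}

\section{Application to epidemiology and percolation}\label{sec:appl}

The proofs of these bounds use the law of the open edges only through Lemma~\ref{lem:lin}. They therefore apply to any model in which that lemma holds.

\subsection{The SIR model}

Let $\mathcal{A}$ be the adjacency matrix of $\mathcal{G}$. Give each node $j$ an infectious period $D_j$ of mean $1/\delta$, and each edge $(j,i)$ an exponential contact delay $T_{ji}$ of rate $\beta$, all independent. The edge is open when $T_{ji}<D_j$. Edges leaving the same node may now be dependent.

\begin{lemma}\label{lem:sir}
In this model, Lemma~\ref{lem:lin} holds with $\Haz=(\beta/\delta)\mathcal{A}$.
\end{lemma}

This is the matrix used for SIR epidemics in \cite{lsv}. For exponential periods, the results of \cite{lsv2} allow the smaller matrix $\ln(1+\beta/\delta)\mathcal{A}$, which we do not recover.

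\subsection{Bond percolation}

Let $\mathcal{G}$ be undirected, and let each edge $\{i,j\}$ be independently open, in both directions at once, with probability $p_{ij}=p_{ji}<1$. The proof of Lemma~\ref{lem:lin} applies word for word, so no coupling with a directed model is needed.

Let $C(v)$ be the open component of $v$ and $C_1$ the largest component size. Then $C_1^2\le\sum_v|C(v)|$, and the right side has mean $n\,\su$ with $n_0=1$. Proposition~\ref{prop:unif} thus gives
\[
\E[C_1]\le\sqrt{n\,\big(1+\gamma_2(n-1)\big)},
\]
which is the component bound of \cite[Proposition 3]{lsv}.

\section{Application to star-shaped networks}\label{sec:star}

The extremal example of \cite{lsv} explains the choice of tangent. Take a star with $m\ge2$ leaves, let $A$ be its center, and give every edge probability $p=1/\sqrt m$ and hazard $h=-\ln(1-p)$. Then $\rho_c(A)=h\sqrt m/2$, the number $p$ solves \eqref{eq:g1}, and $\sigma(A)=1+pm$.

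Here the proof of Proposition~\ref{prop:main} takes the tangent at $t=h$, which is exactly the hazard received by each leaf, so \eqref{eq:lin} is an equality. The vector $z=(1,p,\dots,p)$ gives equality in \eqref{eq:ray} for $M=\Haz(A)$. It is constant outside $A$, so Cauchy--Schwarz is an equality too.

\section{Conclusion}

The nonlinear influence bound of \cite{lsv} follows from a linear inequality, obtained by removing one node and drawing one tangent. The implicit equation in the statement serves to specify the point of tangency. Moving that point gives the bound for random influencers.

\section*{APPENDIX}
\subsection*{Mathematical arguments}

\subsection*{Proof of Lemma~\ref{lem:equiv}}

In discrete time, each edge is tried at most once. Draw all outcomes in advance and call the successful edges open. By induction on $k$, the nodes infected at time $k$ are those at distance $k$ from $A$ along open edges.

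In continuous time, draw in advance the independent delays $\tau_{ij}$ from the infection of $i$ to its first transmission to $j$. Call $(i,j)$ open if $\tau_{ij}<\infty$, which has probability $1-\exp(-\int_0^\infty f_{ij})=p_{ij}$. The infection time of a node is the least total delay of a path from $A$ to it, and this is finite exactly when some such path is open. \qed

\subsection*{Proofs of Lemma~\ref{lem:lin}, Proposition~\ref{prop:main} and Corollary~\ref{cor:main}}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
We have $q=e^{-t}>0$. By concavity, $1-e^{-x}\le b+qx$ for all $x$, and $x=0$ gives $b\ge0$.

Let $R$ be the set of nodes reached from $A$ by open paths avoiding $i$. Node $i$ is infected exactly when some edge from $R$ to $i$ is open. Since $R$ is determined by the edges not incident to $i$, conditioning on $R$ gives
\[
z_i=\E\Big[1-\exp\Big(-\sum_{j\in R}\Haz_{ji}\Big)\Big]\le b+q\sum_j\Haz_{ji}\,\Prob(j\in R).
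\]
Every node of $R$ is infected, so $\Prob(j\in R)\le z_j$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Write $\rho=\rho_c(A)$ and $\gamma=\gamma_1$. If $\rho=0$, then $\Haz(A)=0$ and no node outside $A$ is infected. Otherwise, take the tangent at $t=\rho(\gamma+a/\gamma)$. Equation \eqref{eq:g1} says that $b+qt=1-e^{-t}=\gamma$.

Define $r\ge0$ by $mr^2=\sum_{i\notin A}z_i^2$. By Cauchy--Schwarz, $\sum_{i\notin A}z_i\le mr$, so both claims follow from $r\le\gamma$. Multiply \eqref{eq:lin} by $z_i$, sum over $i\notin A$ and apply \eqref{eq:ray}:
\[
mr^2\le bmr+q\,z^\top\Haz(A)z\le bmr+q\rho\,(mr^2+n_0).
\]
If $r>\gamma$, dividing by $mr^2$ gives the contradiction
\[
1\le\frac br+q\rho\Big(1+\frac a{r^2}\Big)<\frac b\gamma+q\rho\Big(1+\frac a{\gamma^2}\Big)=\frac{b+qt}{\gamma}=1. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We estimate $\gamma$ as in \cite{lsv}, keeping the notation above. The case $\rho=0$ is immediate. If $0<\rho<1$, then $\gamma=1-e^{-t}\le t=\rho\gamma+\rho a/\gamma$. Hence $\gamma^2\le\rho a/(1-\rho)$, which gives the first bound.

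If $\rho\ge1$, then $a/\gamma\le t=-\ln(1-\gamma)\le\gamma/(1-\gamma)$. For $u=\gamma/a$, this reads $u^2+u\ge1/a$, so $2u\ge\sqrt{4n/n_0-3}-1$. The second bound follows from $\sigma(A)\le n-me^{-t}$ and $t\le\rho+\rho/u$.
\end{proof}

\subsection*{Proofs of Proposition~\ref{prop:unif} and Corollary~\ref{cor:unif}}

\begin{proof}[Proof of Proposition~\ref{prop:unif}]
Take the tangent at $t=\rho_c(\gamma_2+a)$. Equation \eqref{eq:g2} says that $b+qt=\gamma_2$, that is,
\begin{equation}\label{eq:id}
(1-q\rho_c)(\gamma_2+a)=a+b>0 .
\end{equation}
For $i\in A$, inequality \eqref{eq:lin} holds trivially with $1$ in place of $b$. Let $w_i$ be the average of $z_i$ over $A$. Since $\Prob(i\in A)=n_0/n$, averaging gives
\[
w_i\le\frac{n_0+mb}{n}+q\sum_j\Haz_{ji}\,w_j\qquad\text{for every } i .
\]
Define $r>0$ by $nr^2=\sum_iw_i^2$, so that $\su=\sum_iw_i\le nr$. Multiplying by $w_i$, summing and applying \eqref{eq:ray}, we get $nr^2\le m(a+b)r+q\rho_c\,nr^2$. By \eqref{eq:id},
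\[
nr\le\frac{m(a+b)}{1-q\rho_c}=m(\gamma_2+a)=n_0+\gamma_2m. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:unif}]
If $\rho_c<1$, then $\gamma_2\le t=\rho_c(\gamma_2+a)$ gives $m(\gamma_2+a)\le n_0/(1-\rho_c)$. For any $\rho_c$, we have $\su\le n-me^{-t}$ and $t\le\rho_c(1+a)=\rho_c/(1-n_0/n)$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:sir}}

Define $R$ as in the proof of Lemma~\ref{lem:lin}. Condition on all infectious periods and on the contact delays of the edges not incident to $i$. These determine $R$, and $i$ is then infected with probability $1-e^{-\Lambda}\le b+q\Lambda$, where $\Lambda=\beta\sum_{j\in R}\mathcal{A}_{ji}D_j$. A self-avoiding path ending at $j$ uses no edge leaving $j$, so the event $\{j\in R\}$ is independent of $D_j$. Therefore
\[
\E[\Lambda]=\frac\beta\delta\sum_j\mathcal{A}_{ji}\,\Prob(j\in R)\le\frac\beta\delta\sum_j\mathcal{A}_{ji}\,z_j ,
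\]
and \eqref{eq:lin} follows by taking expectations. \qed

\end{document}
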